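# A SHORT PROOF THAT LINEAR PENALTIES ALONE MEET THE MINIMAL CONDITIONS FOR SPARSE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wipf, Palmer, Rao, and Kreutz-Delgado asked two things of a sparse learning cost function: its local minima should be sparse, and a signal made of one dictionary column should be recovered without spurious minima. Their main theorem says that a latent variable cost does both exactly when its hyperparameter penalty is linear and nondecreasing. This paper gives a short, self-contained proof for every fixed noise variance, including zero. One construction replaces the three separate necessity lemmas of the original argument and makes no use of convexity or concavity. Recovery under a linear penalty follows from one trace inequality. The proof also shows that the penalty need only be continuous, and that the second requirement implies the first.

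*Index Terms*— sparse representations, sparse Bayesian learning, latent variable models, hyperpriors, local minima

## 1. INTRODUCTION

Consider the linear model

$$y=\Phi x+\epsilon,\qquad \epsilon\sim\mathcal N(0,\lambda I), \tag{1}$$

in which $\Phi\in\mathbb R^{N\times M}$ has rank $N<M$ and columns $\phi_1,\ldots,\phi_M$ of unit length. Latent variable methods give each weight $x_j$ its own variance $\gamma_j\ge0$. They choose these hyperparameters by minimizing a cost in which the prior appears as a penalty $\sum_j f(\gamma_j)$. Sparse Bayesian learning (SBL) [2] is the case $f=0$.

Theorem 2 of Wipf, Palmer, Rao, and Kreutz-Delgado [4] states that, among differentiable penalties, exactly those of the form $f(z)=\alpha z$ with $\alpha\ge0$ satisfy two minimal performance conditions. Their argument has four parts. Three lemmas exclude penalties that decrease somewhere, penalties that are convex and nonlinear on an interval, and penalties that are concave and nonlinear. A fourth gives sufficiency. The proofs are omitted, sketched, or deferred to a manuscript then in preparation.

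Parts of the sufficiency claim have been studied elsewhere. Wipf and Rao [6] proved that the local minima of SBL are sparse, and this was extended to concave nondecreasing penalties in [7] (see also [8, 9]). Local minima and localization bias for SBL are analyzed in [5], and the behavior of single coordinates under various penalties in [1]. As we recall, the framework of [4] also appears in the thesis [3]. We could not consult that text, so our comparisons are with the argument as laid out in [4].

Our proof of necessity treats $f(z)/z$ as a price per unit of variance. If this price is not constant, a large group of slightly wrong columns can supply variance at a low price, while a higher price keeps the variance of the correct column below a fixed level. The result is a spurious local minimum. Sections 2 and 3 fix the definitions, Section 4 contains the whole proof, and Section 5 compares it with the original.

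## 2. THE COST FUNCTION

Fix $\lambda\ge0$ and a continuous function $f:[0,\infty)\to\mathbb R$. Additive constants do not affect minimizers, so we take $f(0)=0$. For $\gamma\in[0,\infty)^M$, put

$$A\triangleq\sum_j\gamma_j\phi_j\phi_j^T,\qquad \Sigma\triangleq\lambda I+A,\qquad u\triangleq\Sigma^{-1}y.$$

The cost of [4] is

$$\mathcal L(\gamma)\triangleq G(\gamma)+\sum_jf(\gamma_j),\qquad G(\gamma)\triangleq y^T\Sigma^{-1}y+\log|\Sigma|, \tag{2}$$

and the weight estimate is $\hat x_j=\gamma_j\phi_j^Tu$. Differentiation in $\gamma_j$ gives

$$\partial_jG=\phi_j^T\Sigma^{-1}\phi_j-(\phi_j^Tu)^2. \tag{3}$$

Call column $j$ *active* if $\gamma_j>0$. The active columns span the range $V$ of $A$.

The noiseless case is understood as the limit $\lambda\to0$. If $y\notin V$, the cost tends to $+\infty$ and $\gamma$ is discarded. Otherwise the cost is $(N-\dim V)\log\lambda+\mathcal L_V+o(1)$, where $\mathcal L_V$ is (2) computed inside $V$ with $\lambda=0$. Points are therefore ranked first by $\dim V$ and then by $\mathcal L_V$. A small change of $\gamma$ cannot shrink $V$. So a noiseless local minimizer is an ordinary local minimizer of $\mathcal L_V$ over the hyperparameters of the columns lying in $V$. When $\lambda=0$ we work inside $V$, where $\Sigma$ is invertible and (3) applies.

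## 3. THE TWO PERFORMANCE CONDITIONS

The following conditions of [4] are imposed for all dictionaries and all data. A column is *unique* if no other column equals it up to sign.

**Condition 1.** *Each local minimum of $\mathcal L$ is attained at a point with no more than $N$ nonzero entries.*

**Condition 2.** *Whenever $y=\omega\phi_i$ with $\phi_i$ unique, $\mathcal L$ has a minimizer, has no other local minimum, and yields $\hat x=\omega e_i$.*

Two points about Condition 2 are left implicit in [4]. First, $y-\Phi\hat x=\lambda u$, so no penalty can give $\hat x=\omega e_i$ exactly when $\lambda>0$ and $\omega\neq0$. We require exact equality for $\lambda=0$, and for $\lambda>0$ we require $\hat x$ to be a multiple of $e_i$. Lemma 2 computes this multiple, which tends to $\omega e_i$ as $\lambda\to0$.

Second, if $\mathcal L(t\mathbf 1)$ is unbounded below as $t\to\infty$, where $\mathbf 1=(1,\ldots,1)$, then the cost has a minimum at infinity and fails the condition. For $\lambda>0$ this is automatic, since no minimizer exists. For $\lambda=0$ it is a convention. Such minima must be counted in [4] too: Lemma 3 there rejects $f(z)=-z$ on the grounds of Condition 1, although Lemma 1 below shows that all finite local minima of that cost are sparse.

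## 4. PERFORMANCE ANALYSIS

The first two lemmas give sufficiency. Lemma 1 uses the device of Wipf and Rao [6], which is to hold the data term fixed and exploit the concavity of the log-determinant.

**Lemma 1.** *If $f(z)=\alpha z$ with $\alpha\in\mathbb R$, then each local minimum is attained at a point whose active columns are linearly independent. If all columns are unique, every local minimizer is such a point.*

*Proof:* Columns that agree up to sign enter $\mathcal L$ only through the sum of their hyperparameters. We may place that sum on one of them and delete the rest, so assume that all columns are unique.

Suppose the active columns at a local minimizer $\gamma$ contain a minimal dependent set $\{\phi_j:j\in C\}$. The vectors $(\phi_j^Tu)\phi_j$, $j\in C$, are also dependent. Hence there is a nonzero $d$ supported on $C$ such that $\Delta\triangleq\sum_jd_j\phi_j\phi_j^T$ satisfies $\Delta u=0$.

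The points $\gamma+td$ are feasible for small $|t|$. Along this line the penalty is affine, and the data term is constant because $(\Sigma+t\Delta)u=y$. Therefore

$$0\le\frac{d^2}{dt^2}\mathcal L(\gamma+td)\Big|_{t=0}=-\big\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\big\|_F^2,$$

and $\Delta=0$. Choose $k$ with $d_k\ne0$, so that $\sum_{j\in C\setminus\{k\}}d_j\phi_j\phi_j^T=-d_k\phi_k\phi_k^T$. The columns on the left are independent, so the range of the left side is the span of those with $d_j\neq0$. One of them must then be $\pm\phi_k$, contrary to uniqueness. ■

**Lemma 2.** *If $f(z)=\alpha z$ with $\alpha\ge0$, then Condition 2 holds. The estimate is $\hat x=0$ if $\omega=0$, and otherwise*

$$\hat x=\max\{0,\,1-\lambda/\sigma_*\}\,\omega e_i, \tag{4}$$

*where $\sigma_*\geq0$ solves $\sigma_*+\alpha\sigma_*^2=\omega^2$.*

*Proof:* Let $\gamma\ne0$ be a local minimizer. Let $\mu>0$ be the largest eigenvalue of $A$, and put $\sigma=\lambda+\mu$ and $q=y^T\Sigma^{-1}y=u^T\Sigma u$. By (3) and the unit column lengths, the first-order conditions $\omega^2\partial_i\mathcal L\ge0$ and $\sum_j\gamma_j\partial_j\mathcal L=0$ read

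$$q^2\le q+\alpha\|y\|^2,\qquad \operatorname{tr}(A\Sigma^{-1})+\alpha\operatorname{tr}A=u^TAu.$$

Since $\|y\|^2\le\sigma q$, the first gives $q\le1+\alpha\sigma$. Since $\mu\Sigma-\sigma A=\lambda(\mu I-A)\succeq0$, the second then gives

$$\operatorname{tr}(A\Sigma^{-1})+\alpha\operatorname{tr}A\;=\;u^TAu\;\le\;\frac{\mu}{\sigma}\,q\;\le\;\frac{\mu}{\lambda+\mu}+\alpha\mu. \tag{5}$$

The left side of (5) is the sum of $\nu/(\lambda+\nu)+\alpha\nu$ over all eigenvalues $\nu$ of $A$. The right side is just one term of that sum. Hence $A$ has rank one, and both inequalities are equalities.

Equality in the second gives $q>0$, so $y\neq0$. Equality in the first gives $(\mu\Sigma-\sigma A)u=0$, that is, $\mu y=\sigma Au$. The range of $A$ is therefore the line through $\phi_i$, and only column $i$ is active.

Thus every local minimizer, including possibly $0$, has the form $(\sigma-\lambda)e_i$ with $\sigma\ge\lambda$. On this ray the cost is $\omega^2/\sigma+\log\sigma+\alpha\sigma$ plus a constant. Its derivative has the sign of $\sigma+\alpha\sigma^2-\omega^2$, so the only candidate is $\sigma=\max\{\lambda,\sigma_*\}$, which gives (4). (This last scalar calculation is standard; see [1].)

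A global minimizer exists. For $\lambda>0$, the cost is continuous and tends to $+\infty$ with $\|\gamma\|$. For $\lambda=0$, the candidate is the best of the points with the least possible $\dim V$. In both cases $\mathcal L(t\mathbf 1)\to+\infty$. ■

The third lemma gives all of necessity.

**Lemma 3.** *If Condition 2 holds, even for just one value of $N\ge2$, then $f(z)=\alpha z$ for some $\alpha\ge0$.*

*Proof:* Fix $c>0$ and linearly independent unit vectors $\psi_1,\ldots,\psi_N$. Write their mean as $\rho\phi_1$, with $\rho>0$ and $\|\phi_1\|=1$. For a positive integer $R$, let $\Phi$ consist of $\phi_1$ and $R^2$ copies of each $\psi_k$, and let

$$y=cR\sum_k\psi_k.$$

Then $y$ is a multiple of $\phi_1$, which is a unique column because the $\psi_k$ are independent. Let $p_k$ be the sum of the hyperparameters of the copies of $\psi_k$. For a fixed $b\in(0,\infty]$, define

$$\Omega\triangleq\{\gamma\ge0:\ \gamma_1\le b,\ \ p_k\ge R\text{ for all }k\}.$$

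Call the faces $\gamma_1=b$ and $p_k=R$ the *walls* of $\Omega$. On $\Omega$ we have

$$\Sigma\succeq R\sum_k\psi_k\psi_k^T\succ0. \tag{6}$$

*Step 1: the minimum over $\Omega$ is attained on a wall.* As $t\to\infty$, we have $\mathcal L(t\mathbf 1)=Mf(t)+N\log t+O(1)$. This is bounded below for arbitrarily large $M$, so $\liminf_{t\to\infty} f(t)/\log t\ge0$. By (6), the eigenvalues of $\Sigma$ are bounded away from zero on $\Omega$, and the largest is at least $\|\gamma\|_\infty$. For each $R$ it follows that $\mathcal L\ge\frac12\log\|\gamma\|_\infty-\text{const}$ on $\Omega$, so the minimum is attained.

A minimizer on no wall would be a local minimizer over all $\gamma\ge0$. But $y^Tu>0$ forces $\psi_k^Tu\neq0$ for some $k$, and then $\hat x_j\ne0$ for any active copy $j$ of $\psi_k$. Condition 2 forbids this.

We now let $R\to\infty$, with all estimates uniform on $\Omega$. By (6), $\Sigma^{-1}=O(1/R)$ and $u=O(1)$, so (3) becomes

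$$\partial_jG=-(\phi_j^Tu)^2+o(1). \tag{7}$$

*Step 2: $f\ge0$.* Fix $a>0$. On the wall $p_k=R$, one of the $R^2$ copies of $\psi_k$ has $\gamma_j\le1/R$. Raise this $\gamma_j$ by $a$. The move stays in $\Omega$, and by continuity it changes the penalty by $f(a)+o(1)$. By (7) it increases $G$ by at most $o(1)$. When $b=\infty$ there are no other walls, so $f(a)<0$ would contradict Step 1 for large $R$.

*Step 3: $f(z)/z$ is constant.* Suppose $f(a)/a<f(b)/b$ for some finite $a,b>0$. By Step 2 we can choose $c>0$, and then take the $\psi_k$ close enough together to make $\rho$ near $1$, so that

$$\frac{f(a)}a<c^2\le\frac{c^2}{\rho^2}<\frac{f(b)}b. \tag{8}$$

The equation $y=\Sigma u$ reads

$$cR\sum_k\psi_k=\sum_kp_k(\psi_k^Tu)\psi_k+\gamma_1(\phi_1^Tu)\phi_1+\lambda u.$$

The last two terms are $O(1)$ because $\gamma_1\le b$. Comparing coefficients of $\psi_k$, and then averaging over $k$ with $p_k\geq R$, we get

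$$\psi_k^Tu=\frac{cR}{p_k}+o(1),\qquad|\phi_1^Tu|\le\frac c\rho+o(1). \tag{9}$$

Now integrate (7) along two moves, both of which stay in $\Omega$.

- From the wall $p_k=R$, make the move of Step 2. Along it $R\le p_k\le R+a$, so by (9) the cost changes by $f(a)-ac^2+o(1)$.
- From the wall $\gamma_1=b$, lower $\gamma_1$ to $0$. By (9) the cost changes by at most $bc^2/\rho^2-f(b)+o(1)$.

By (8), both changes are negative for large $R$, which contradicts Step 1. Hence $f(z)/z$ is a constant $\alpha$, and $\alpha\ge0$ by Step 2. ■

Lemmas 1–3 together prove Theorem 2 of [4], in a slightly stronger form.

**Theorem 1.** *Let $\lambda\ge0$, and let $f$ be continuous on $[0,\infty)$ with $f(0)=0$. Then $\mathcal L$ satisfies Conditions 1 and 2 if and only if $f(z)=\alpha z$ for some $\alpha\ge0$. Condition 2 alone already forces this form.*

## 5. DISCUSSION

The main saving is in the necessity argument. The route in [4] classifies $f$ by its shape and calls for a separate counterexample in each class. Here one family of dictionaries serves for every penalty and every noise level. Nonlinearity is detected by comparing two values of $f(z)/z$, and the spurious minimum never has to be located or tested by derivatives of $f$.

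This also covers a case that the classification misses. If $f$ is the integral of a positive, continuous, nowhere monotone function, then it is increasing and differentiable, but neither convex nor concave on any interval. None of Lemmas 3–5 of [4] applies to it. Our Lemma 3 does, and it applies equally to penalties such as $\sqrt z$ that have no derivative at the origin.

The use of many redundant columns is suggested in [4] as a way to violate Condition 1 when $f$ is convex, and clustered dictionaries are studied in [8]. What Lemma 3 adds is the pair of walls, which turns redundancy against Condition 2 whatever the shape of $f$.

Exact copies are only a convenience. When the moves of Step 2 or Step 3 lower the cost, the minimizers over $\Omega$ form a compact set that avoids the walls. This set has a compact neighborhood, relative to the orthant, on whose boundary $\mathcal L$ is strictly larger and throughout which $\hat x$ is not a multiple of $e_1$. Both properties survive a small perturbation of the copies. The spurious minimum therefore also occurs for dictionaries in which every $N$ columns are linearly independent.

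The dictionaries in Lemma 3 are large and highly coherent. The theorem leaves open which nonlinear penalties satisfy Condition 2 when the size or coherence of the dictionary is bounded in advance.

## 6. REFERENCES

[1] Z. Li, Y. Dong, and X. Zeng, "Sparsity via hyperpriors: A theoretical and algorithmic study under empirical Bayes framework," arXiv:2511.06235, 2025.

[2] M. Tipping, "Sparse Bayesian learning and the relevance vector machine," *Journal of Machine Learning Research*, 1:211–244, 2001.

[3] D. Wipf, "Bayesian methods for finding sparse representations," PhD Thesis, University of California, San Diego, 2006.

[4] D. Wipf, J. Palmer, B. Rao, and K. Kreutz-Delgado, "Performance evaluation of latent variable models with sparse priors," *IEEE Int. Conf. Acoustics, Speech, and Signal Processing*, 2007.

[5] D. Wipf, R. Ramírez, J. Palmer, S. Makeig, and B. Rao, "Analysis of empirical Bayesian methods for neuroelectromagnetic source localization," *Advances in Neural Information Processing Systems 19*, 2007.

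[6] D. Wipf and B. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Processing*, 52(8):2153–2164, 2004.

[7] D. Wipf, B. Rao, and S. Nagarajan, "Latent variable Bayesian models for promoting sparsity," *IEEE Trans. Information Theory*, 57(9):6236–6255, 2011.

[8] D. Wipf and Y. Wu, "Dual-space analysis of the sparse linear model," arXiv:1207.2422, 2012.

[9] Z. Yang, L. Xie, and C. Zhang, "Bayesian compressed sensing with new sparsity-inducing prior," arXiv:1208.6464, 2012.
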